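# Bandwidth Allocation with Preemption: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Calls arrive on-line at a link, and each asks for at most a fraction δ < 1 of its capacity. Bar-Noy, Canetti, Kutten, Mansour and Schieber showed that their preemptive "effective time" algorithm achieves at least (1−δ)/4 of the optimal throughput. Their proof uses two nested inductions. We prove the same bound for the same algorithm in a few lines, without induction, by giving each call a window of time and considering the last dropped call whose window contains a given point.

The argument also gives their bound of (1−2δ)/2, for δ < 1/2, for the "left-right" algorithm, both on a link and on a line of links with calls of equal duration that arrive together. For that line model we give an algorithm with ratio (1−δ)/12 for every δ < 1. We also show that the adapted effective time algorithm for the line, as stated in their 1995 manuscript, does not have a constant ratio.

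## 1 Introduction

A network that reserves bandwidth must answer each request before it sees the next one. If it may *preempt* calls, it can correct an earlier decision, at the price of losing all the work invested in the preempted call. Bar-Noy, Canetti, Kutten, Mansour and Schieber [BCK+95] showed that this suffices to obtain a constant fraction of the optimal throughput on a single link, provided that no call asks for more than a constant fraction δ < 1 of the capacity. Their result for this whole range of δ, which we take as their main theorem, is that the "effective time" algorithm EFT is (1−δ)/4-competitive.

The algorithm is simple, but its analysis is not. The difficulty is that the calls that justify dropping a request may later be dropped themselves. The original proof follows these replacements with a three-case induction on the requests, supported by a technical claim on pairs of calls. One of the three cases contains a second induction, which maintains three invariants of an auxiliary sequence of sets.

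We avoid following the replacements. Each call receives a *window*, an interval that starts at its effective time and is centered at the moment the call leaves the system. The window of a dropped call then lies inside the window of every call that was preferred to it. Hence, among the calls whose windows contain a given point, the last one to be dropped leaves behind calls that all complete. This gives the theorem at full strength: the algorithm, the constant and the range of δ are unchanged, and the comparison is against the *cover* of the input, an upper bound on the optimum.

The same lemma handles the "left-right" algorithm for δ < 1/2, on a single link and on a line within a single time slot. Our Theorems 1–3 are thus Theorems 1–3 of [BCK+95]. Theorem 4 of that manuscript claims a ratio of about (1−δ)/4.24 on the line for an algorithm called AEFT, and Section 5 gives a counterexample to it. We recover a constant ratio on the line for every fixed δ < 1 with a different algorithm, but only with the weaker bound (1−δ)/12. We do not revisit the impossibility results of [BCK+95].

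The closest earlier work is [BCK+95] itself, and we know of no other proof of its main theorem. Two of our ingredients come from there. One is to stretch the completed calls until they cover the input: our window for a completed call is the interval of their "virtual call". The other is to look at a last rejection or preemption, which they do to start their inner induction. The new step is to let a window depend on when its call leaves, and to take the last drop among windows rather than among calls. This is what removes both inductions. All our comparisons refer to the manuscript of February 1, 1995; we have not checked them against the published versions.

When only one call fits on a link, ratios of 1/4 for arrivals over time [W94] and 1/(2+√5) for the line [GGK+97] are known. See [BHM26] and [BK23], respectively, for recent work on these two settings. Our proofs use no outside results.

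## 2 The single link model

A link has capacity 𝓑. The input is a finite sequence S of calls. Call c is requested at time t_c, has a known duration d_c > 0, and needs bandwidth b_c, where 0 < b_c ≤ δ𝓑. It occupies the interval I_c = [t_c, e_c), where e_c = t_c + d_c. For a set A of calls, write b(A) = Σ_{c∈A} b_c.

Each algorithm below keeps a set F of calls in service. It adds each new request to F and then **drops** calls from F until the rest fit. Dropping the new call rejects it, and dropping an older call preempts it. We regard drops as happening one at a time; simultaneous drops are ordered arbitrarily. A call that is never dropped is **completed**. It leaves F at time e_c, before the requests of that time are handled, and earns b_c d_c.

The **cover** of S is

$$V(S)=\int B_S(x)\,dx,\qquad\text{where}\qquad B_S(x)=\min\bigl\{\mathcal B,\ b(\{c\in S: x\in I_c\})\bigr\}.$$

For integer data this is a sum over unit time slots, of which c occupies d_c, as in the discrete model of [BCK+95]. A set A of calls is **feasible** if it never requires more than 𝓑. Its cover then equals its **throughput** Σ_{c∈A} b_c d_c.

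The set E of completed calls is feasible for each of our algorithms, since F fits after every request. An algorithm is **strongly ρ-competitive** if V(E) ≥ ρV(S) for every input S. No feasible subset of S has throughput above V(S), so such an algorithm is also ρ-competitive against the off-line optimum.

## 3 Bandwidth allocation on a single link

We first give the argument that is common to all the algorithms, and then apply it to the two algorithms of [BCK+95]. The main theorem, in Subsection 3.3, depends only on Subsection 3.1.

### 3.1 The last dropped call

**Window Lemma.** *Fix a run of an algorithm, and let 0 < β ≤ 1 and K > 0. Suppose that each call c can be assigned an interval W_c, its window, such that:*

1. *W_c contains I_c and has length at most K·d_c.*
2. *If p is dropped and x ∈ W_p, then just after this drop the calls in F whose windows contain x have total bandwidth at least β𝓑.*

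*Then V(E) ≥ (β/K)·V(S).*

**Proof:** Fix x and let S_x = {c ∈ S : x ∈ W_c}. We claim that

$$b(E\cap S_x)\ \ge\ \beta\,B_S(x).$$

If no call of S_x is dropped, the left side is b(S_x), which is at least B_S(x) by (1). Otherwise, consider the last call of S_x to be dropped. The calls of S_x that remain in F after this drop are all completed, and by (2) their bandwidth is at least β𝓑 ≥ βB_S(x).

Integrating the claim over x gives

$$\beta\,V(S)\ \le\ \sum_{c\in E} b_c\,|W_c|\ \le\ K\sum_{c\in E} b_c d_c\ =\ K\,V(E).\qquad\square$$

The windows may depend on the entire run, since the algorithm need not know them.

### 3.2 The "left-right" algorithm

This algorithm reserves half of the link for the calls that started first and half for those that end last. Here and below, ties are broken arbitrarily.

> When c is requested:
> 1. Insert c into F.
> 2. List F by increasing starting time, and let L be the longest prefix with b(L) ≤ 𝓑/2.
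> 3. List F by decreasing ending time, and let R be the longest prefix with b(R) ≤ 𝓑/2.
> 4. Drop every call outside L ∪ R.
>
> **Figure 1:** Algorithm LR [BCK+95]

**Theorem 1.** *For δ < 1/2, algorithm LR is strongly (1−2δ)/2-competitive on a single link.*

**Proof:** Take W_c = I_c. Suppose that p is dropped at time s, and let x ∈ I_p. Neither prefix contains p, so each was stopped by a call of bandwidth at most δ𝓑. Thus b(L) and b(R) both exceed (1/2 − δ)𝓑.

Every call in F contains s. If x ≤ s, then every call in L contains x, because it starts no later than p. If x > s, then every call in R contains x, because it ends no earlier than p. Apply the Window Lemma with β = 1/2 − δ and K = 1. □

### 3.3 The "effective time" algorithm

The **effective time** of a call c is τ_c = t_c − d_c. The algorithm prefers calls with early effective times.

> When c is requested:
> 1. Insert c into F.
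> 2. While b(F) > 𝓑, drop a call of F with the largest effective time.
>
> **Figure 2:** Algorithm EFT [BCK+95]

**Theorem 2 (main theorem).** *For every δ < 1, algorithm EFT is strongly (1−δ)/4-competitive on a single link.*

**Proof:** Let z_c be the time at which c leaves F, by being dropped or completed, and put

$$W_c=[\,\tau_c,\ 2z_c-\tau_c\,).$$

Since t_c ≤ z_c ≤ e_c, the right endpoint of W_c lies between 2t_c − τ_c = e_c and 2e_c − τ_c = τ_c + 4d_c. So W_c contains I_c and has length at most 4d_c.

When a call p is dropped, the calls that remain in F have total bandwidth more than 𝓑 − b_p ≥ (1−δ)𝓑. Each such call f has τ_f ≤ τ_p by the choice of p, and z_f ≥ z_p because f is still in F. Hence W_f ⊇ W_p. Apply the Window Lemma with β = 1 − δ and K = 4. □

## 4 Bandwidth allocation on a line within a single time slot

In the line model the stations are consecutive integers, and each link [i, i+1) has capacity 𝓑. A call c occupies I_c = [l_c, r_c) and has length h_c = r_c − l_c. All calls have the same duration and are presented within one time slot, in arbitrary order. A call therefore leaves F only if it is dropped.

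The definitions of Section 2 and the Window Lemma hold verbatim, with location in place of time and h_c in place of d_c. For a link e, let F_e be the set of calls in F that use e. The link is **overloaded** if b(F_e) > 𝓑.

**Algorithm ALR** [BCK+95]. Insert the new call into F. While some link e is overloaded, apply Steps 2–4 of LR to F_e, with left and right endpoints as the starting and ending times. Each application drops at least one call, so the loop ends.

**Theorem 3.** *For δ < 1/2, algorithm ALR is strongly (1−2δ)/2-competitive in the line model.*

**Proof:** The proof of Theorem 1 applies with F_e in place of F, where e is the link at which p is dropped and s is any point of e. □

**Algorithm RS.** For larger δ we use "rounded spans". The standard device of rounding to a dyadic grid makes the windows of intersecting calls nested.

Let u_c be the power of two with h_c ≤ u_c < 2h_c. Partition the real line into cells [2iu_c, 2(i+1)u_c), for integers i. Let W_c be the union of the cells that meet [l_c − u_c, l_c + 2u_c]. Explicitly, with u = u_c and j = ⌊l_c/u⌋,

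$$W_c=\begin{cases}[(j-1)u,\ (j+3)u) & \text{if } j \text{ is odd},\\ [(j-2)u,\ (j+4)u) & \text{if } j \text{ is even}.\end{cases}$$

> When c is requested:
> 1. Insert c into F.
> 2. While some link e is overloaded, drop a call of F_e with the shortest window.
>
> **Figure 3:** Algorithm RS

**Theorem 4.** *For every δ < 1, algorithm RS is strongly (1−δ)/12-competitive in the line model.*

**Proof:** The window W_c contains I_c and has length at most 6u_c < 12h_c. We show that if calls a and c share a link, then one of their windows contains the other. Assume u_a ≤ u_c. Sharing a link gives −u_a < l_a − l_c < u_c.

*Case 1:* u_a ≤ u_c/2. Then [l_a − u_a, l_a + 2u_a] ⊆ [l_c − u_c, l_c + 2u_c]. Each cell of a's grid lies in a cell of c's grid, so W_a ⊆ W_c.

*Case 2:* u_a = u_c. The two values of j differ by at most one. If they are equal, so are the windows. Otherwise, by the formula above, the window with odd j lies in the window with even j.

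Now let p be dropped at link e. The calls remaining in F_e have total bandwidth more than (1−δ)𝓑. Each has a window that is nested with W_p and no shorter, and so contains W_p. Apply the Window Lemma with β = 1 − δ and K = 12. □

## 5 A counterexample for algorithm AEFT

We explain why Theorem 4 uses a new algorithm. Algorithm AEFT of [BCK+95] fixes a constant g > 0 and gives each call the span s_c = [l_c − g·h_c, r_c + g·h_c]. It sets a ≻ c if s_a contains s_c, or if a was requested earlier and s_c does not contain s_a. At an overloaded link it sorts the calls according to ≻ and drops calls from the end of the list until the rest fit.

**Proposition 5.** *For every g > 0 and every even 𝓑 ≥ 6, algorithm AEFT, as just described, has competitive ratio at most 4/𝓑 in the line model with δ = 1/2.*

**Proof:** Let n = 𝓑 and consider the following sequence.

1. For i = 1, …, n, request a call f_i on [i, i+2) with bandwidth 𝓑/2.
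2. For i = n, n−1, …, 2, request a call c_i on [i, i+3) with bandwidth 1.

The calls f_i form a feasible set of throughput n𝓑, so all of them are accepted. We claim that each c_i causes exactly f_i to be dropped.

If this has held so far, then f_1, …, f_i are in service when c_i arrives. The link [i, i+1) carries f_{i−1}, f_i and c_i, with load 𝓑 + 1. It is the only overloaded link, since the links to its right have load at most 𝓑/2 + 3 ≤ 𝓑. We have f_{i−1} ≻ f_i, because neither span contains the other and f_{i−1} came first. We also have c_i ≻ f_i, because the span of c_i contains that of f_i. So f_i is last in the list, and dropping it ends the overload.

The algorithm completes only f_1 and the calls c_i. Its throughput is 𝓑 + 3(n−1) < 4𝓑, whereas the optimum is at least 𝓑². □
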